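\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\it Theorem}
\newtheorem{corollary}{\it Corollary}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{$\mathcal{L}_{p}$ Bounds in Sequential Prediction and Recursive
Algorithms: A Proof via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the entropic
$\mathcal{L}_{p}$ bound of Fang and Zhu on prediction errors, including its
necessary and sufficient condition for equality. The logarithm of the ratio of
the error to the bound is written as one integral, and the whole theorem is read
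off from the sign of the integrand. The argument covers every $0<p\leq\infty$
and applies to recursive algorithms as well.
\end{abstract}

\section{Introduction}

Information theory limits how accurately one random quantity can be reproduced
from another. A familiar example is the estimation counterpart to Fano's
inequality \cite[Theorem~8.6.6]{CT}, which bounds the mean squared error from
below in terms of conditional entropy. Fang and Zhu \cite[Theorem~1]{FZ} gave
such a bound for the $\mathcal{L}_{p}$ error of any causal predictor. They
showed that it is attained exactly when the error is generalized Gaussian and
carries no information about the past.

Their proof, which recurs in \cite{FZlong,FZcontrol}, passes through the
unconditional entropy of the error. That quantity is bounded from above by a
quoted maximum-entropy lemma \cite{Dolinar}, and from below by splitting off a
nonnegative mutual information. Each of the two inequalities supplies half of
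the equality condition. An earlier proof of the inequality, by Dytso {\it et
al.} \cite[Theorem~1]{Dytso}, also has two stages: it applies a quoted
moment--entropy inequality to each conditional distribution and then averages.
In this paper, we dispense with the intermediate quantity and compute the gap in
the bound exactly. No maximum-entropy lemma, chain rule, or Jensen inequality is
needed. The only inequality used is that $\ln t$ has the sign of $t-1$. Both
halves of the equality condition come from the vanishing of one integrand, and
$p=\infty$ requires no limit.

Section~II fixes the notation and records the calculus that is needed.
Section~III proves the prediction bound, Section~IV deduces the bounds for
recursive algorithms, and Section~V concludes.

Note that the ingredients are classical. Adding two terms of equal integral to
make an entropy integrand pointwise nonnegative goes back to Gibbs
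\cite[Chapter~XI]{Gibbs}, and Gibbs' inequality underlies the usual proofs of
both inequalities used in \cite{FZ}. Comparing a conditional density directly
with a trial density is the method of Barber and Agakov \cite{BA} (see also
\cite[Theorem~2.1]{Yi}); identity \eqref{identity} below is the relative-entropy
gap of that method for one particular trial density. A trial density exponential
in the loss is the device behind the Shannon lower bound \cite{Shannon}, whose
equality conditions are studied in \cite{Kostina}. Our contribution is only to
combine these into a one-step proof of the full theorem.

\section{Preliminaries}

Boldface letters are random, $\bx_{0,\ldots,k}$ stands for
$(\bx_0,\ldots,\bx_k)$, and all functions are measurable. We write
$\|\bz\|_p=(\E|\bz|^p)^{1/p}$ for $0<p<\infty$ and
$\|\bz\|_\infty=\esssup|\bz|$. If $\bx\in\mathbb{R}$ has conditional density
$f_{\bx|\by}$ given $\by$, its conditional entropy in bits is
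\[
h(\bx|\by)=-\E\log_2 f_{\bx|\by}(\bx|\by).
\]
The conditional entropy in each statement is understood to exist and be finite;
infinite values are discussed after Theorem~\ref{main}. No assumption is made on
means, and $\by$ need not have a density.

For $0<p<\infty$ and $\mu>0$, let
\[
c_p=2\Gamma\!\left(\tfrac{p+1}{p}\right)(p\mathrm{e})^{\frac1p},
\qquad
q_\mu(z)=\frac{\mathrm{e}^{-|z|^p/(p\mu^p)}}
{2\Gamma\!\left(\frac{p+1}{p}\right)p^{\frac1p}\mu},
\]
so that
\begin{equation}\label{logq}
-\ln q_\mu(z)=\ln(c_p\mu)+\frac1p\left(\frac{|z|^p}{\mu^p}-1\right).
\end{equation}
Since $\int_0^\infty\mathrm{e}^{-t^p}\dd t=\Gamma(\frac{p+1}{p})$, the function
$q_\mu$ is a probability density. A variable with this density has
$\mathcal{L}_p$ norm $\mu$, because $(1-|z|^p/\mu^p)\,q_\mu=(zq_\mu)'$
integrates to zero. For $p=\infty$, let $c_\infty=2$ and let $q_\mu$ be the
uniform density on $[-\mu,\mu]$. The norm is again $\mu$, and \eqref{logq} holds
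on $[-\mu,\mu]$ without its last term.

Finally, for $a\geq0$ and $b>0$, let
\begin{equation}\label{d}
D(a,b)=\int_b^a\ln\frac tb\dd t=a\ln a-a\ln b-a+b,
\end{equation}
with $0\ln0=0$ and $D(0,0)=0$. As $\ln(t/b)$ has the sign of $t-b$, the number
$D(a,b)$ is positive if $a\neq b$ and zero if $a=b$.

\section{$\mathcal{L}_{p}$ Bounds in Sequential Prediction}

The following is \cite[Theorem~1]{FZ}, which is stated there for $p\geq1$.

\begin{theorem}\label{main}
Let $\{\bx_k\}$ be a real-valued stochastic process, let
$\widehat{\bx}_k=g_k(\bx_{0,\ldots,k-1})$ be any predictor, and let
$0<p\leq\infty$. Then
\begin{equation}\label{bound}
\|\bx_k-\widehat{\bx}_k\|_p\geq
\frac{2^{h(\bx_k|\bx_{0,\ldots,k-1})}}{c_p}.
\end{equation}
Equality holds if and only if $\bx_k-\widehat{\bx}_k$ has density $q_\mu$ for
some $\mu>0$ and is independent of $\bx_{0,\ldots,k-1}$, that is,
$I(\bx_k-\widehat{\bx}_k;\bx_{0,\ldots,k-1})=0$.
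\end{theorem}

{\it Proof.}
Put $\by=\bx_{0,\ldots,k-1}$, $\bz=\bx_k-\widehat{\bx}_k$, and
$\mu=\|\bz\|_p$. Given $\by=y$, the error $\bz$ has density
\[
f(z|y)=f_{\bx_k|\by}\bigl(z+g_k(y)\,\big|\,y\bigr),
\]
so $\mu>0$ and $f(\bz|\by)=f_{\bx_k|\by}(\bx_k|\by)$. By Section~II, $\bz$ can
have a density $q_\nu$ only if $\nu=\mu$. In particular, the theorem is trivial
if $\mu=\infty$.

For $\mu<\infty$, integrating \eqref{d} term by term gives
\begin{align}
&\E\int D\bigl(f(z|\by),q_\mu(z)\bigr)\dd z\nonumber\\
&\qquad=\E\ln f(\bz|\by)-\E\ln q_\mu(\bz)-1+1\nonumber\\
&\qquad=\ln\frac{c_p\,\mu}{2^{h(\bx_k|\by)}}.\label{identity}
\end{align}
Here every term is integrable, and $-\E\ln q_\mu(\bz)=\ln(c_p\mu)$ because the
last term of \eqref{logq} has mean zero. (For $p=\infty$, both densities vanish
almost everywhere outside $[-\mu,\mu]$.)

The integrand on the left is nonnegative, which proves \eqref{bound}. Equality
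holds if and only if the integrand vanishes almost everywhere, i.e.,
$f(\cdot|y)=q_\mu$ almost everywhere for almost every value $y$ of $\by$. This
says precisely that $\bz$ is independent of $\by$ and has density $q_\mu$.
\hfill$\square$

The customary restatement of independence as $I(\bz;\by)=0$ needs nothing
further. If $f_{\bz}$ is the marginal density of $\bz$, the definition of mutual
information reads
\[
I(\bz;\by)\ln2=\E\int D\bigl(f(z|\by),f_{\bz}(z)\bigr)\dd z,
\]
which vanishes exactly when $f(z|y)=f_{\bz}(z)$ almost everywhere.

Note also that \eqref{bound} remains true for infinite entropy. For
$h(\bx_k|\by)=-\infty$ there is nothing to prove. If $\mu<\infty$, then $D\geq0$
bounds $f\ln f$ from below by the integrable function $f\ln q_\mu+f-q_\mu$.
Hence $h(\bx_k|\by)=+\infty$ forces $\mu=\infty$.

\subsection{Special Cases}

The three cases singled out in \cite{FZ} follow by evaluating $c_p$ and $q_\mu$.

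\subsubsection{When $p=1$}
Here $c_1=2\mathrm{e}$, and the extremal error is Laplace.

\subsubsection{When $p=2$}
Here $c_2=\sqrt{2\pi\mathrm{e}}$, and the extremal error is Gaussian. This is
the variance bound of \cite{FangITW}.

\subsubsection{When $p=\infty$}
Here $c_\infty=2$, and the extremal error is uniform.

\subsection{Connections with Estimation and Maximum Entropy}

The proof never used the fact that $\by$ consists of earlier values of the
process. It therefore also proves the next statement
\cite[Corollary~4]{FZ}.

\begin{corollary}\label{est}
Let $\bx\in\mathbb{R}$ be estimated by $g(\by)$ from arbitrary side information
$\by$, and let $0<p\leq\infty$. Then
\[
\|\bx-g(\by)\|_p\geq 2^{h(\bx|\by)}/c_p.
\]
Equality holds if and only if $\bx-g(\by)$ has density $q_\mu$ for some $\mu>0$
and $I(\bx-g(\by);\by)=0$.
\end{corollary}

With $\by$ constant and $g=0$, this is the maximum-entropy lemma
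\cite{Dolinar}. The starting point of \cite{FZ} is thus obtained as a
consequence.

\subsection{Viewpoint of Innovations}

As in \cite{FZ}, the equality condition can be expressed through the innovations
$\bz_i=\bx_i-\widehat{\bx}_i$ alone.

\begin{corollary}
The bound \eqref{bound} is attained at all of the times $0,\ldots,k$ if and only
if $\bz_0,\ldots,\bz_k$ are independent and each $\bz_i$ has density $q_{\mu_i}$
for some $\mu_i>0$.
\end{corollary}

{\it Proof.}
Since $\bx_j=\bz_j+g_j(\bx_{0,\ldots,j-1})$, the vectors $\bx_{0,\ldots,i-1}$
and $\bz_{0,\ldots,i-1}$ are functions of each other. So $\bz_i$ is independent
of one exactly when it is independent of the other. Apply Theorem~\ref{main} at
each $i\leq k$.
\hfill$\square$

\section{$\mathcal{L}_{p}$ Bounds in Recursive Algorithms}

We next recover \cite[Theorem~2]{FZ}, viewing a recursion as a prediction
problem as in \cite{FZlong}.

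\begin{theorem}\label{rec}
Let real-valued states $\bx_k$ and noises $\bn_k$ satisfy
\[
\bx_{k+1}=\bx_k+g_k(\bx_{0,\ldots,k})+\bn_k,\qquad k\geq0.
\]
Then, for $0<p\leq\infty$,
\[
\|\bx_{k+1}-\bx_k\|_p\geq
\frac{2^{h(\bn_k|\bn_{0,\ldots,k-1},\bx_0)}}{c_p}.
\]
Equality holds if and only if $\bx_{k+1}-\bx_k$ has density $q_\mu$ for some
$\mu>0$ and $I(\bx_{k+1}-\bx_k;\bn_{0,\ldots,k-1},\bx_0)=0$.
\end{theorem}

{\it Proof.}
Let $\by=(\bn_{0,\ldots,k-1},\bx_0)$. By induction, $\bx_{0,\ldots,k}$ is a
function of $\by$. Hence $-g_k(\bx_{0,\ldots,k})$ is an estimate of $\bn_k$ from
$\by$, and its error is $\bx_{k+1}-\bx_k$. Apply Corollary~\ref{est}.
\hfill$\square$

The same reduction handles implicit recursions.

\begin{theorem}\label{implicit}
Suppose that
\[
r_{k+1}(\bx_{0,\ldots,k+1})=g_k(\bx_{0,\ldots,k})+\bn_k
\]
and that $\bx_{0,\ldots,k}$ is a function of $(\bn_{0,\ldots,k-1},\bx_0)$. Then
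the conclusions of Theorem~\ref{rec} hold with $r_{k+1}(\bx_{0,\ldots,k+1})$ in
place of $\bx_{k+1}-\bx_k$.
\end{theorem}

{\it Proof.}
Apply Corollary~\ref{est} to the same estimate of $\bn_k$, whose error is now
$r_{k+1}(\bx_{0,\ldots,k+1})$.
\hfill$\square$

This is \cite[Theorem~3]{FZ} with its tacit causality hypothesis written out.
The hypothesis holds whenever each step of the recursion determines the new
state, as in all the examples of \cite{FZ}, but it cannot simply be omitted. To
see this, let $\bx_0,\bn_0,\bn_1$ be independent and uniform on $(-1,1)$, and
put
\[
\bx_1=\tfrac12(1+\bn_0)\sgn\bn_1,\qquad \bx_2=\bn_1-\tfrac12\sgn\bn_1.
\]
These satisfy the recursion $2|\bx_1|-1=\bn_0$,
$\bx_2=-\frac12\sgn\bx_1+\bn_1$. Yet $\|\bx_2\|_1=1/4$, whereas the bound would
be $1/\mathrm{e}$.

\section{Conclusion}

We have derived the $\mathcal{L}_p$ prediction bound of Fang and Zhu, together
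with its equality condition, from the single identity \eqref{identity}. The
bounds for estimation and for recursive algorithms, and the maximum-entropy
lemma itself, are instances of the same computation. The identity also gives the
exact factor by which any given predictor misses the bound.

\end{document}
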